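# The Price of Nonsmoothness in Robust Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Coordinate Descent (RCD) samples $\tau$ of $N$ coordinates uniformly and minimizes a model built from the corresponding block of the Hessian. On smooth problems its rate can be independent of the condition number. We determine how much of this robustness survives a separable convex regularizer. Suppose that the smooth rate is at least $s$ on every principal submatrix of the Hessian. We prove that, for every regularizer and at every point, one iteration removes in expectation a fraction $N^{-O(\ln^2(1/s)/\ln(N/\tau))}$ of the optimality gap. No condition number appears, and the exponent is optimal up to a constant factor over a wide range of parameters. Even when $s$ is an absolute constant, RCD can need nearly $\sqrt N$ iterations. A barrier variant needs only $\tilde O(\sqrt N/s)$ iterations, for any sampling.

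## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^N}F(x):=f(x)+\Psi(x),\qquad \Psi(x)=\sum_{i=1}^N\Psi_i(x_i),\tag{1.1}$$
where $f$ is smooth and convex and each $\Psi_i$ is proper, closed and convex. Fountoulakis and Tappenden [8] designed RCD to be insensitive to ill conditioning in (1.1). Their experiments with $\ell_1$ regularization support this aim, but their theory gives no global rate.

The matter is understood when $\Psi=0$ and $f$ is quadratic with Hessian $H$. The rate is then the smallest eigenvalue of an expected projection, and it can stay bounded away from zero as the condition number of $H$ tends to infinity.

A regularizer creates one evident obstruction. It can fix all coordinates outside a set $J$, leaving a smooth problem whose Hessian is a principal submatrix of $H$. A guarantee valid for all $\Psi$ is therefore no better than the worst smooth rate over principal submatrices. We call this the *face rate* $\sigma(H)$.

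The purpose of this work is to decide whether this is the only obstruction. We show that it is, up to a quasi-polynomial loss, and we find the order of that loss.

### 1.1. Literature review

Qu, Richtárik, Takáč and Fercoq [19] expressed the smooth rate of randomized block Newton steps as an eigenvalue. It has since been related to the spectrum of $H$ for volume and determinantal sampling [15, 23], after randomized preprocessing [7], and for leverage score sampling [20]. These results concern $\Psi=0$.

For composite problems, first order rates are given in [21], and block methods that use curvature are analysed in [9, 10, 13, 14, 19]. Their global linear rates still depend on a condition number. For example, if $f$ is quadratic, $\Psi$ is merely convex and $\tau\le N/2$, the composite rate of [19] is at most $2\tau/N$ times the smallest eigenvalue of $H$ scaled to unit diagonal. The authors of [19] suggested that the gap between their smooth and composite rates comes from the analysis. Our results show that the condition number can be replaced by the face rate, but that part of the gap is real.

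Analyses of Schwarz methods for variational inequalities [3] assume a stable decomposition that respects the constraints. The linear theory [24] needs only an unconstrained one. Our main task is to obtain sign-preserving steps from the linear hypothesis alone.

Several ingredients come from elsewhere. Sign-preserving decompositions go back to Rockafellar [22] and were used for random coordinate descent in [16]. Imposing a spectral hypothesis after every fixing of variables parallels spectral independence [1]. Lemma 4.2 uses an amplification argument of Bollobás and Thomason [5] and a count modelled on the area theorem for erasure codes [2]. Lemma 2.1 is related to the convex combination formula for weighted least squares [4]. The path following in Section 5 is standard [17, 18].

### 1.2. Core ideas and major contributions

Let $\rho(H)$ be the expected fraction of the gap removed by one iteration, in the worst case over regularizers, linear terms and points.

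1. **A rate with no condition number.** For every $H\succ0$ and $\tau\le N/2$, Theorem 4.4 gives
$$N^{-C\ln^2(1/\sigma(H))/\ln(N/\tau)}\le\rho(H)\le\sigma(H).\tag{1.2}$$
If $\tau/N$ and $\sigma(H)$ are constants, RCD is therefore polynomial for every regularizer, however ill conditioned $H$ is. The key fact is that a good face rate forces every rescaled principal submatrix to have many directions of low curvature. Moving along them sparsifies the optimal step without changing its signs.

2. **The exponent is sharp.** Theorem 6.1 matches the left side of (1.2) up to the value of $C$.

3. **The loss affects iteration counts.** Theorem 6.2 gives a bound constrained quadratic with $\sigma(H)\ge1/200$ on which RCD needs $\Omega(\sqrt N/\ln^3N)$ iterations.

4. **A barrier restores linear dependence on $1/\sigma$.** Theorem 5.2 gives $\tilde O(\sqrt N/\sigma(H))$ iterations for any sampling.

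### 1.3. Format of the paper

Section 2 defines the two rates and collects technical results. Section 3 describes the algorithm and gives examples. Section 4 proves (1.2), Section 5 treats the barrier variant, and Section 6 constructs the hard instances.

## 2. Preliminaries

We write $[N]=\{1,\dots,N\}$ and $\|t\|_H^2=\langle t,Ht\rangle$. The vector of ones is $\mathbf 1$, and $\circ$ is the entrywise product.

### 2.1. Sampling

Except in Sections 2.2–2.4 and 5, the random block $S$ is a uniformly chosen subset of $[N]$ of size $\tau$, and $p:=\tau/N$. A fixed set of size $k\le\tau$ lies in $S$ with probability
$$\pi_k:=\binom\tau k\Big/\binom Nk\ \ge\ \max\{N^{-k},(p/e)^k\}.$$
The indicators $\xi_i$ of the events $i\in S$ satisfy
$$\operatorname{Cov}(\xi)\preceq p(1-p)\tfrac N{N-1}I.\tag{2.1}$$

### 2.2. The face rate

For $H\succ0$ and $J\subseteq[N]$, let $H_J^+$ be the inverse of the principal submatrix on $J$, padded with zeros. The identity
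$$\langle c,H_J^+c\rangle=\max\{2\langle c,t\rangle-\|t\|_H^2:\operatorname{supp}t\subseteq J\}$$
shows that $H_J^+$ increases with $J$. The **face rate** $\sigma(H)$ is the largest $\sigma$ such that
$$\mathbf E\,H_{S\cap J}^+\succeq\sigma H_J^+\qquad\text{for all }J\subseteq[N].\tag{2.2}$$
It is unchanged by rescaling coordinates. Taking $J=\{i\}$ gives $\sigma(H)\le\mathbf P(i\in S)$.

If $H$ is the Gram matrix of vectors $a_i$, and $P_J$ is the orthogonal projection onto $\operatorname{span}\{a_i:i\in J\}$, then (2.2) reads $\mathbf EP_{S\cap J}\succeq\sigma P_J$.

### 2.3. The composite rate

For $g\in\mathbb R^N$ and $x\in\operatorname{dom}\Psi$, define the model and its decrease on a block $T$ by
$$Q(t):=\langle g,t\rangle+\tfrac12\|t\|_H^2+\Psi(x+t)-\Psi(x),\qquad\varphi(T):=-\min_{\operatorname{supp}t\subseteq T}Q(t).$$
The **composite rate** $\rho(H)$ is the largest $\rho$ such that
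$$\mathbf E\varphi(S)\ge\rho\,\varphi([N])$$
for all $g$, all separable $\Psi$ and all $x$. For quadratic $f$, exact block minimization thus contracts the expected gap by $1-\rho(H)$, and no smaller factor is valid for all $g,\Psi,x$.

Taking $\Psi$ to be the indicator of $\{x:\operatorname{supp}x\subseteq J\}$ gives $\rho(H)\le\sigma(H)$. For this $\Psi$, each iteration multiplies the mean error by $I-(\mathbf EH_{S\cap J}^+)H$. By Jensen's inequality, the worst $J$ and starting point leave an expected relative gap of at least $(1-\sigma(H))^{2k}$ after $k$ iterations.

### 2.4. Diagonal perturbations

The following lemma shows that separable *quadratic* terms cause no loss.

**Lemma 2.1.** *For every sampling and every diagonal $D\succeq0$, we have $\sigma(H+D)\ge\sigma(H)$.*

*Proof.* By induction it suffices to treat $\bar H=H+de_ie_i^T$ with $d\ge0$. The Sherman–Morrison and block inverse formulas give
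$$\bar H_T^+=(1-\omega_T)H_T^++\omega_TH_{T\setminus\{i\}}^+,\qquad\omega_T:=\frac{d\,(H_T^+)_{ii}}{1+d\,(H_T^+)_{ii}}.$$
The weight $\omega_T$ increases with $T$, and $H_T^+\succeq H^+_{T\setminus\{i\}}$. Therefore
$$\bar H_{S\cap J}^+\succeq(1-\omega_J)H_{S\cap J}^++\omega_JH_{S\cap(J\setminus\{i\})}^+.$$
Apply (2.2) to $J$ and to $J\setminus\{i\}$. The expectation of the right side is then at least $\sigma(H)\bar H_J^+$. ∎

## 3. The Algorithm

We measure the accuracy of the inner solve by the model value, as in [13]. The sampling and line search are those of [8].

> **Algorithm 1 (RCD).** Choose $x_0\in\operatorname{dom}\Psi$, $\theta\in(0,1/2)$ and $\eta\in[0,1)$. For $k=0,1,\dots$:
>
> 1. Sample a block $S_k$, independently of the past.
> 2. Put $\delta_k(t):=-\langle\nabla f(x_k),t\rangle-\Psi(x_k+t)+\Psi(x_k)$ and $Q_k(t):=\frac12\|t\|_{H_k}^2-\delta_k(t)$. Find $t_k$ supported on $S_k$ with $Q_k(t_k)\le(1-\eta)\min_{\operatorname{supp}t\subseteq S_k}Q_k(t)$.
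> 3. Take the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $F(x_k)-F(x_k+\alpha t_k)\ge\theta\,\delta_k(\alpha t_k)$.
> 4. Set $x_{k+1}=x_k+\alpha t_k$.

Only the principal submatrix of $H_k$ on $S_k$ is used. If $f$ is quadratic, $H_k=\nabla^2f$ and $\eta=0$, then optimality gives $\delta_k(t_k)\ge\|t_k\|_{H_k}^2$, so the unit step is accepted. We call this case *exact RCD*.

### 3.1. Decrease per iteration

**Assumption 3.1.** There are $H\succ0$ and $\gamma\ge1$ such that $H\preceq\nabla^2f(x)\preceq\gamma H$ for all $x$, and $H\preceq H_k\preceq\gamma H$ for all $k$.

The constant $\gamma$ measures only the variation of the Hessian. It equals one for exact RCD.

**Lemma 3.2.** *Under Assumption 3.1,*
$$\mathbf E[F(x_{k+1})-F^*\mid x_k]\le\Big(1-\frac{\theta(1-\theta)(1-\eta)}{2\gamma^2}\rho(H)\Big)(F(x_k)-F^*).$$

*Proof.* Form $Q$ and $\varphi$ at $x_k$ with $g=\nabla f(x_k)$. Since $Q(t)\le F(x_k+t)-F(x_k)$, we have $\varphi([N])\ge F(x_k)-F^*$. Convexity gives $Q_k(t/\gamma)\le Q(t)/\gamma$. Hence
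$$\delta_k(t_k)\ge\max\{\tfrac12\|t_k\|_H^2,\ (1-\eta)\varphi(S_k)/\gamma\}.$$
Using $\delta_k(\alpha t_k)\ge\alpha\delta_k(t_k)$, we obtain
$$F(x_k)-F(x_k+\alpha t_k)\ge\delta_k(\alpha t_k)-\tfrac{\gamma\alpha^2}2\|t_k\|_H^2\ge(1-\gamma\alpha)\delta_k(\alpha t_k).$$
The accepted step therefore has $\alpha\ge(1-\theta)/(2\gamma)$, and it decreases $F$ by at least $\theta\alpha\delta_k(t_k)$. Now take expectations. ∎

### 3.2. Examples

#### 3.2.1. Adaptive splines

Fix an order $k$ and distinct knots $u_1,\dots,u_N\in[0,1)$. Let $H$ be the Gram matrix in $L^2[0,1]$ of the truncated powers $(\cdot-u_i)_+^{k-1}$. With an $\ell_1$ penalty, (1.1) selects the knots of a spline.

For any $J$, the span of the corresponding truncated powers has a basis of B-splines $B_l$, each involving at most $k+1$ knots of $J$. De Boor's stability theorem [6] states that, with the standard $L^2$ scaling,
$$D_k^{-1}\|c\|\le\Big\|\sum_lc_lB_l\Big\|\le\|c\|,$$
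where $D_k$ does not depend on the knots. By the upper bound, $\|P_{S\cap J}h\|^2$ is at least the sum of $\langle h,B_l\rangle^2$ over those $B_l$ whose knots are all sampled. The lower bound then gives $\sigma(H)\ge\pi_{k+1}/D_k^2$.

For $\tau=N/2$ this is a constant. For equispaced knots, a $k$th difference shows that the smallest eigenvalue after diagonal scaling is $O(N^{1-2k})$. The composite bound of [19] is then at least of order $N^{2k-1}$ iterations, whereas Theorem 5.2 gives $\tilde O(\sqrt N)$.

#### 3.2.2. Low rank and network Hessians

For some Hessians the composite rate can be bounded directly, by applying the argument of [16] in a larger space.

**Proposition 3.3.** *Suppose that $\|t\|_H^2=\min\{\|v\|^2:(t,v)\in\mathcal L\}$ for a subspace $\mathcal L$. Suppose also that every nonzero vector of minimal support in $\mathcal L$ has at most $k\le\tau$ nonzero entries in its $t$ part. Then $\rho(H)\ge\pi_k$.*

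*Proof.* Replace $\|t\|_H^2$ by $\|v\|^2$ in $Q$. This gives a separable convex function $q$ whose terms vanish at zero. Let $u$ minimize $q$ on $\mathcal L$. By [22], $u$ is a sum of vectors of minimal support in $\mathcal L$ whose nonzero entries have the signs of the corresponding entries of $u$.

Assign to each summand a set of size $k$ containing the support of its $t$ part. Let $u(S)$ be the sum of the summands whose sets lie in $S$. Each entry of $u(S)$ is the entry of $u$ times a factor in $[0,1]$ of mean $\pi_k$. Thus $-\mathbf E\varphi(S)\le\mathbf Eq(u(S))\le\pi_kq(u)$. ∎

A positive diagonal matrix plus a positive semidefinite matrix of rank $r$ has $k=r+1$. The inverse of a grounded graph Laplacian has $k=2$, because a simple cycle uses at most two arcs at the ground.

## 4. Global convergence theory without a condition number

No structure is assumed on $H$ in this section.

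**Assumption 4.1.** We have $\tau\le N/2$ and $0<s\le\sigma(H)$.

Thus $s\le p\le1/2$. Define
$$\beta:=\frac{\ln(1/s)}{\ln(1/p)},\qquad\text{so that}\qquad1\le\beta\le\log_2(1/s).$$

The first lemma produces many directions of low curvature, measured relative to the entries of a given vector.

**Lemma 4.2.** *Let Assumption 4.1 hold, and let $t$ have support $J$ of size $n>\min\{\tau,132\beta\}$. Put*
$$M:=I+\frac n{\|t\|_H^2}\,(t_iH_{ij}t_j)_{i,j\in J}.$$
*There is a subspace $\mathcal V\subseteq\mathbb R^J$, orthogonal to $\mathbf 1$ and of dimension at least $n/(132\beta)$, on which $\|v\|_M^2\le192s^{-2}\|v\|^2$.*

*Proof.* We have $M\succeq I$ and $\|\mathbf 1\|_M^2=2n$. Write $G=M^{-1}$. Scaling invariance and Lemma 2.1 give
$$W:=\mathbf EM_{S\cap J}^+\succeq sG.\tag{4.1}$$

*Step 1: many diagonal entries of $G$ are large.* The random vector $v=M_{S\cap J}^+W^{-1}\mathbf 1$ is supported on $S\cap J$ and satisfies
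$$\mathbf Ev=\mathbf 1,\qquad\mathbf E\|v\|_M^2=\langle\mathbf 1,W^{-1}\mathbf 1\rangle\le2n/s.$$
For $i\in J$, put
$$u^i:=\mathbf 1-\mathbf E[v\mid i\notin S]=\frac{\mathbf E[(\xi_i-p)v]}{1-p}.$$
Its $i$th entry is one, so $1/G_{ii}\le\|u^i\|_M^2$. Bessel's inequality, with the covariance bound (2.1), gives
$$\sum_{i\in J}\frac1{G_{ii}}\le\frac p{1-p}\cdot\frac N{N-1}\,\mathbf E\|v\|_M^2\le\frac{4n}s.$$
Hence at least $n/2$ indices have $G_{jj}\ge s/8$. Call them *good*.

*Step 2: amplification.* Let $\mathcal A_j$ be the family of sets $T\subseteq[N]$ such that some $v$ supported on $T\cap J$ has
$$v_j=1,\qquad\|v\|_M^2\le16/s^2.\tag{4.2}$$
Equivalently, $(M_{T\cap J}^+)_{jj}\ge s^2/16$. This family is closed under supersets.

Let $j$ be good. The variable $(M_{S\cap J}^+)_{jj}$ lies in $[0,G_{jj}]$ and, by (4.1), has mean at least $sG_{jj}$. It is therefore at least $sG_{jj}/2$ with probability at least $s/2$. Thus $\mathbf P(S\in\mathcal A_j)\ge s/2$.

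Let $B_r$ contain each coordinate independently with probability $r$. A binomial variable with integer mean has that mean as a median [12], so $|B_p|\ge\tau$ with probability at least $1/2$. Conditioning on $|B_p|$ gives
$$\mathbf P(B_p\in\mathcal A_j)\ge s/4\ge s^3.$$

Put $k=\lceil3\ln(1/s)\rceil\le4.5\ln(1/s)$ and $r=p^{1/k}$. The intersection of $k$ independent copies of $B_r$ is distributed as $B_p$. If this intersection belongs to $\mathcal A_j$, then so does every copy. Consequently
$$\mathbf P(B_r\in\mathcal A_j)\ge s^{3/k}\ge\frac1e,\qquad1-r\ge1-e^{-1/(4.5\beta)}\ge\frac1{6\beta}.\tag{4.3}$$

*Step 3: the case $n>132\beta$.* Let $T$ consist of the good indices $j$ such that $j\notin B_r$ and $B_r\cup\{j\}\in\mathcal A_j$. For each $j$ these two events are independent. By (4.3), some outcome has
$$|T|\ge\frac n{12e\beta}\ge\frac n{33\beta}.$$
Fix this outcome. For $j\in T$, choose $v^j$ satisfying (4.2) and supported on $B_r\cup\{j\}$. The restrictions of these vectors to $T$ are the coordinate vectors, so $\|\sum_ja_jv^j\|\ge\|a\|$.

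Their Gram matrix in the $M$ inner product has trace at most $16|T|/s^2$. At least half of its eigenvalues are therefore at most $32/s^2$. The corresponding combinations of the $v^j$ form a subspace of dimension at least $n/(66\beta)>2$ on which $\|v\|_M^2\le32s^{-2}\|v\|^2$. Intersecting with $\mathbf 1^\perp$ retains at least half of this dimension.

*Step 4: the case $\tau<n\le132\beta$.* One direction suffices. Choose a good $j$, a block in $\mathcal A_j$ of size $\tau$, and a vector $v$ as in (4.2). Since $n>\tau$, some entry of $v$ is zero.

Let $u$ be the Euclidean projection of $v$ onto $\mathbf 1^\perp$. Two entries of $u$ differ by one, so $\|u\|^2\ge1/2$. Moreover,
$$\|u\|_M\le\|v\|_M+\sqrt2\|v\|\le(1+\sqrt2)\|v\|_M.$$
Thus $\|u\|_M^2\le96/s^2\le192s^{-2}\|u\|^2$. ∎

The next lemma uses these directions to shrink the support while preserving signs.

**Lemma 4.3.** *Let $t$ be as in Lemma 4.2 and let $c\in\mathbb R^N$. Put $B:=264\beta$ and $K:=4+384B/s^2$. There is $t'=w\circ t$ with $0\le w\le B\mathbf 1$ such that*
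$$\langle c,t'\rangle\ge\langle c,t\rangle,\qquad\|t'\|_H^2\le K\|t\|_H^2,\qquad|\operatorname{supp}t'|\le(1-1/B)n.$$

*Proof.* Maximize $\langle c,w\circ t\rangle$ over the polytope $\{w\in\mathbf 1+\mathcal V:0\le w\le B\mathbf 1\}$, and take an optimal vertex. The first inequality holds because $\mathbf 1$ is feasible.

At least $\dim\mathcal V\ge2n/B$ entries of $w$ equal $0$ or $B$. Since $\sum_iw_i=n$, at most $n/B$ equal $B$. Hence at least $n/B$ vanish.

Finally, $\|w-\mathbf 1\|^2\le\|w\|^2\le Bn$, so
$$\frac{n\|t'\|_H^2}{\|t\|_H^2}\le\|w\|_M^2\le2\|\mathbf 1\|_M^2+2\|w-\mathbf 1\|_M^2\le Kn.\qquad∎$$

We can now prove the main result.

**Theorem 4.4.** *There is an absolute constant $C$ such that, under Assumption 4.1,*
$$\rho(H)\ge N^{-C\ln^2(1/s)/\ln(N/\tau)}.$$
*If Assumption 3.1 also holds, then for fixed $\theta$ and $\eta$, RCD reduces the expected gap by a factor $\varepsilon$ within*
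$$O\big(\gamma^2N^{C\ln^2(1/s)/\ln(N/\tau)}\ln(1/\varepsilon)\big)$$
*iterations, for every separable $\Psi$ and every $x_0\in\operatorname{dom}\Psi$.*

*Proof.* Let $d$ minimize $Q$ on $\mathbb R^N$. We may assume $d\ne0$. Choose $c$ such that
$$-c_id_i=g_id_i+\Psi_i(x_i+d_i)-\Psi_i(x_i)\qquad\text{for all }i.$$
Separability and convexity give
$$Q(t)\le-\langle c,t\rangle+\tfrac12\|t\|_H^2\qquad\text{whenever }t=w\circ d,\ w\in[0,1]^N,\tag{4.4}$$
with equality at $t=d$.

Starting from $d$, apply Lemma 4.3 until the support has size at most $\min\{\tau,132\beta\}$. This takes $R\le1+B\ln N$ rounds. Let $t$ be the result. Since $B\le K$, inequality (4.4) applies to $K^{-R}t$, and
$$Q(K^{-R}t)\le-K^{-R}\langle c,d\rangle+\tfrac12K^{-2R}K^R\|d\|_H^2=K^{-R}Q(d).$$
The block contains $\operatorname{supp}t$ with probability at least $N^{-132\beta}$, and $\varphi\ge0$ always. Therefore
$$\rho(H)\ge N^{-132\beta}K^{-1-B\ln N}.$$
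Since $\ln K=O(\ln(1/s))$, the right side is $\exp(-O(\beta\ln(1/s)\ln N))$, as claimed. Lemma 3.2 gives the iteration bound. ∎

## 5. Global convergence theory with a barrier

The loss in Section 4 comes from respecting signs at the kinks of $\Psi$. A barrier replaces the kinks by diagonal curvature, which is harmless by Lemma 2.1. In this section the sampling is arbitrary, with $\sigma:=\sigma(H)>0$.

**Assumption 5.1.** The function $f$ is quadratic with Hessian $H\succ0$. The domain of $\Psi$ is bounded and has nonempty interior. For each $i$ we have a self-concordant barrier $b_i$ for the epigraph of $\Psi_i$, with parameter at most $\nu$.

Such barriers always exist with $\nu$ an absolute constant [18], and they are explicit for $\ell_1$ terms and bounds. An unbounded domain can be intersected with a box containing the solution.

Put $\vartheta:=\nu N$ and $b(x,r):=\sum_ib_i(x_i,r_i)$, and define
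$$G_\mu(x,r):=\frac{f(x)+\sum_ir_i}\mu+b(x,r),\qquad F_\mu(x):=\min_rG_\mu(x,r).$$
The function $F_\mu$ is $f/\mu$ plus a smooth separable convex function. Fix $\bar x\in\operatorname{dom}\Psi$ and $\Omega\ge\sup_{x\in\operatorname{dom}\Psi}\frac12\|x-\bar x\|_H^2$.

> **Algorithm 2 (Barrier RCD).** Given $\varepsilon\in(0,\Omega)$ and $\delta\in(0,1)$, set
> $$\chi=1+\frac1{10\sqrt\vartheta},\qquad P=\Big\lceil\frac{\ln(500\vartheta\Omega/\varepsilon)}{\ln\chi}\Big\rceil,\qquad m=\Big\lceil\frac3\sigma\ln\frac{13P}\delta\Big\rceil.$$
> Set $\mu=250\Omega$. Let $x$ minimize the separable function obtained from $F_\mu$ by linearizing $f$ at $\bar x$. Repeat $P$ times:
>
> 1. Replace $\mu$ by $\mu/\chi$.
> 2. Repeat $m$ times: sample $S$, put $t=-(\nabla^2F_\mu(x))_S^+\nabla F_\mu(x)$ and $\lambda_S=\|t\|_{\nabla^2F_\mu(x)}$, and replace $x$ by $x+t/(1+\lambda_S)$.

**Theorem 5.2.** *Under Assumption 5.1, Algorithm 2 returns a point with $F(x)-F^*\le\varepsilon$ with probability at least $1-\delta$. Its number of block steps is*
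$$O\Big(\frac{\sqrt{\nu N}}{\sigma(H)}\,\ln\frac{500\nu N\Omega}\varepsilon\,\ln\frac{13P}\delta\Big).$$

*Proof.* We use the following facts from [17, Sections 4.1–4.2], with $\omega(z)=z-\ln(1+z)$. Suppose that a standard self-concordant function has minimizer $u_*$, and has gap $\Delta$ and Newton decrement $\lambda$ at $u$. Then
$$\omega(\lambda)\le\Delta,\qquad\omega(\|u-u_*\|_{u_*})\le\Delta,\qquad\Delta\le\frac{\lambda^2}{2(1-\lambda)}\ \text{ if }\lambda<1.$$
A damped Newton step gains at least $\omega(\lambda)\ge\lambda^2/(2+2\lambda)$. The gradient of $b$ has local dual norm at most $\sqrt\vartheta$. At the minimizer of $G_\mu$, we have $f(x)+\sum_ir_i\le F^*+\mu\vartheta$.

Let $\Delta=F_\mu(x)-\min F_\mu$. We show that each stage preserves the condition $\Delta\le1/250$, except with probability $\delta/P$. The condition holds initially, because the linearization lowers $F_\mu$ by an amount between $0$ and $\Omega/\mu$.

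If $\Delta\le1/250$, then $\lambda\le0.1$. We have $\nabla G_{\mu/\chi}=\chi\nabla G_\mu-(\chi-1)\nabla b$, and decreasing $\mu$ increases the Hessian. The new decrement at the same $(x,r)$ is thus at most $0.21$, and the new gap is at most $1/20$. Minimizing over $r$ can only lower this gap.

Block steps never increase $\Delta$, so $\lambda\le1/2$ throughout the stage. When $r$ is optimal, the Newton directions in $x$ and the decrements of $G_\mu$ and $F_\mu$ agree, and the same holds on every block. Since $\nabla^2F_\mu=H/\mu+D$ with $D\succeq0$ diagonal, Lemma 2.1 gives $\mathbf E\lambda_S^2\ge\sigma\lambda^2$. Also $\lambda_S\le\lambda$. The expected gain is therefore at least
$$\frac{\sigma\lambda^2}{2(1+\lambda)}\ge\sigma\frac{1-\lambda}{1+\lambda}\Delta\ge\frac\sigma3\Delta.$$
After $m$ steps, $\mathbf E\Delta\le\delta/(260P)$, and Markov's inequality proves the claim about the stage.

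Suppose that all stages succeed. The final $(x,r)$ is then within local distance $0.1$ of the minimizer of $G_\mu$. Convexity of $b$ gives
$$F(x)-F^*\le\mu\big(\vartheta+\tfrac1{250}+0.1\sqrt\vartheta\big)\le2\mu\vartheta\le\varepsilon.\qquad∎$$

## 6. Hard instances

We return to uniform sampling.

### 6.1. Sharpness of the exponent

**Theorem 6.1.** *There are absolute constants $c,C_0>0$ with the following property. Suppose that $\tau\le N/2$, $s\le N^{-C_0}$ and*
$$\beta=\frac{\ln(1/s)}{\ln(N/\tau)}\le\min\{\tau,N^{1/5}\}.$$
*Then some $H\succ0$ satisfies*
$$\sigma(H)\ge s,\qquad\rho(H)\le N^{-c\ln^2(1/s)/\ln(N/\tau)}.$$

*Proof.* Since $C_0\le\beta\le N^{1/5}$, both $\beta$ and $N$ are large when $C_0$ is. Put
$$b=\lfloor\beta/9\rfloor-1,\qquad q=\lfloor\tfrac b4\ln N\rfloor,\qquad K=s^{-1/6},\qquad a=1-1/N.$$
Below, "poly" denotes a fixed power of $N$, which may change between occurrences.

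*Construction.* Let $E_1=[N]$. Obtain $E_{l+1}$ from $E_l$ by deleting every $b$th element of $E_l\setminus\{1,N\}$. Then $|E_q|\ge N(1-1/b)^q\ge\sqrt N$.

The matrix $A_l$ has one row for each pair $i<j$ of consecutive elements of $E_l$:
$$(A_lx)_{ij}=ax_i-\frac1N\sum_{i<k<j}x_k-x_j.\tag{6.1}$$
Each row of $A_{l+1}$ is a sum of rows of $A_l$. Define
$$H=I+\sum_{l=1}^qK^{2l}A_l^TA_l.$$

*The composite rate.* Take $Q(t)=\frac12\|t\|_H^2-t_N$ on $t\ge0$. The vector with entries $d_k=a^{k-1}$ lies in every $\ker A_l$. It has $\|d\|_H^2\le N$ and $d_N\ge1/e$. Optimizing along $d$ gives $\varphi([N])\ge1/(2e^2N)$.

Suppose that $t\ge0$ vanishes at some element of $E_q$. By (6.1), $t_j\le t_i+|(A_qt)_{ij}|$ for consecutive $i,j\in E_q$. Hence
$$t_N\le\|A_qt\|_1\le\sqrt NK^{-q}\|t\|_H.$$
Thus $\varphi(S)\le NK^{-2q}/2$ unless $E_q\subseteq S$, and
$$\rho(H)\le e^2N^2s^{q/3}+p^{\sqrt N}.$$
Here $q=\Theta(\beta\ln N)$ and $p^{\sqrt N}=s^{\sqrt N/\beta}$. As $\beta\le N^{1/5}$, the right side is $s^{\Omega(\beta\ln N)}$, which is the required bound.

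*Network structure.* Multiply the $m$th row of $A_l$ by $a^{-m}\in[1,e]$, and divide the columns by suitable factors in $[1/N,e]$. The result is the incidence matrix of a path with additional arcs to a ground node. The elements of $E_l\setminus\{1,N\}$ are the *path arcs*, and all other coordinates are *ground arcs*. We need two consequences.

(i) For every $x$ there is $y$ with $\operatorname{supp}y\subseteq\operatorname{supp}x$, $A_ly=A_lx$ and $\|y\|\le\text{poly}\,\|A_lx\|$. Indeed, take a solution supported on linearly independent columns and use total unimodularity.

(ii) If $l<q$, every $z\in\ker A_l$ is a sum of at most $N$ vectors in $\ker A_{l+1}$. Each has norm at most $\text{poly}\,\|z\|$ and is supported on at most $b+1$ elements of $\operatorname{supp}z$.

To prove (ii), regard $z$ as a circulation at level $l+1$. List its nonzero ground arcs in increasing order. Each consecutive pair $g<g'$, together with the path arcs between them, forms a cycle. The circulation is a combination of these cycles, whose coefficients are partial sums of the scaled ground flows. This gives the norm bound. Each path arc lies in at most one such cycle, so every cycle with a nonzero coefficient lies in $\operatorname{supp}z$.

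Suppose that such a cycle has at least $b$ path arcs. Then some element of $E_l\setminus E_{l+1}$ lies strictly between $g$ and $g'$. The vector $z$ vanishes there, and on every other ground arc strictly between $g$ and $g'$. Now $A_lz=0$ gives $z_j=az_i$ for all consecutive $i,j\in E_l$ in this range. So $z$ vanishes on the path arcs of the cycle, a contradiction. This proves (ii).

*The face rate.* Let $x$ be supported on $J$ with $\|x\|_H=1$. Put $y_0=x$, and let $y_l$ be given by (i) for $1\le l<q$. Then $\|y_l\|\le\text{poly}\,K^{-l}$, and
$$x=y_{q-1}+\sum_{l=1}^{q-1}(y_{l-1}-y_l),\qquad y_{l-1}-y_l\in\ker A_l.$$
Split each difference using (ii), and split $y_{q-1}$ into single coordinates. We have $\|u\|_H\le\text{poly}\,K^l\|u\|$ on $\ker A_{l+1}$, and $\|u\|_H\le\text{poly}\,K^q\|u\|$ everywhere. Hence $x$ is a sum of at most poly pieces. Each has $H$-norm at most $\text{poly}\,K$ and is supported on at most $b+1$ elements of $J$.

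One piece $u$ has $\langle x,Hu\rangle\ge1/\text{poly}$. Whenever $S$ contains its support, the $H$-orthogonal projection of $x$ onto the coordinates $S\cap J$ has squared norm at least $1/(\text{poly}\,K^2)$. Since $b+1\le\tau$ and $p/e\ge p^3$,
$$\sigma(H)\ge\frac{\pi_{b+1}}{\text{poly}\,K^2}\ge\frac{s^{2/3}}{\text{poly}}\ge s$$
when $C_0$ is large enough. ∎

The constraint $t\ge0$ can be replaced by the exact penalty $\lambda(\|t\|_1-\sum_it_i)$ with $\lambda$ large. The bound therefore holds for the lasso as well.

### 6.2. A lower bound on the number of iterations

Theorem 6.1 concerns one iteration. The next theorem shows that a polynomial loss can persist along a trajectory.

**Theorem 6.2.** *There is an absolute constant $c>0$ such that the following holds for infinitely many $N$, with $\tau=N/2$. There is a strongly convex quadratic with bound constraints and $\sigma(H)\ge1/200$ on which exact RCD, started at zero, satisfies*
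$$F(x_k)-F^*\ge\tfrac1{20}(F(0)-F^*)\qquad\text{for all }k\le c\sqrt N/\ln^3N$$
*with probability at least $1/2$.*

*Proof.* Let $L=w^2$ for a large integer $w$, and put $m=2\lceil\log_2L\rceil$ and $N=m(L+1)$. Each group $g\in[m]$ has variables $x_{g1},\dots,x_{gL}\in[0,1]$ and one free variable $y_g$. For $\omega\ge4$, put
$$z_g=\sum_jx_{gj},\quad r_g=y_g-\sum_j\omega^jx_{gj},\quad c_j=1+\frac{L-j}w,\quad\Gamma=m\sum_jc_j\le2mLw.$$
With $\bar z$ the mean of the $z_g$, define
$$F=\tfrac12\|x\|^2+\tfrac12\sum_g(z_g-\bar z)^2+\Gamma\sum_gr_g^2-\sum_{g,j}c_jx_{gj}.$$
A group cannot make use of larger indices $j$ unless $y_g$ is sampled. The second term then makes all groups wait for the slowest one.

*The face rate.* Choose vectors $b_{gj}$ with $\|\sum x_{gj}b_{gj}\|^2=\|x\|^2+\sum_g(z_g-\bar z)^2$, and orthonormal vectors $e_g$ orthogonal to them. Then $H$ is the Gram matrix of the vectors $b_{gj}-\sqrt{2\Gamma}\omega^je_g$ and $\sqrt{2\Gamma}e_g$.

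Order each group as $y_g,x_{gL},\dots,x_{g1}$. Let $J^\circ$ be $J$ with its first element in each group removed. Use that first element to eliminate $e_g$ from the others. This shows that, as $\omega\to\infty$, the range of $P_J$ converges to
$$\operatorname{span}\{e_g:J\text{ meets group }g\}\ \oplus\ \operatorname{span}\{b_i:i\in J^\circ\}.$$
There are finitely many sets $J$, so it suffices to prove the rate $1/151$ for these limits. On the first summand the rate is at least $1/2$.

For the second summand, let $u=\sum_{i\in J^\circ}d_ib_i$. Each $i\in J^\circ$ belongs to $(S\cap J)^\circ$ with a probability $p_i\ge\pi_2\ge1/5$. The vector
$$v=\sum_{i\in(S\cap J)^\circ}(d_i/p_i)b_i$$
has mean $u$. It equals the corresponding sum over $S\cap J^\circ$, minus at most one term per group. By (2.1) and $\|b_i\|^2\le2$, the first sum has variance at most $25\|d\|^2$. The subtracted sum has squared norm at most $50\|d\|^2$. Hence
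$$\mathbf E\|v\|^2\le\|u\|^2+150\|d\|^2\le151\|u\|^2.$$
For the limiting projections, $\|u\|^2=\mathbf E\langle P_{S\cap J}u,v\rangle$. Cauchy–Schwarz now gives $\mathbf E\|P_{S\cap J}u\|^2\ge\|u\|^2/151$. Fix a finite $\omega\ge4$ with $\sigma(H)\ge1/200$.

*Typical blocks.* Put $D=\sqrt{N\ln N}$. Call a block *typical* at the current point if:

- it omits at least one $y_g$;
- in each group, the sum of the sampled $x_{gj}$ is within $D$ of $z_g/2$;
- in each group and for each $j$, the number of sampled indices up to $j$ is within $D$ of $j/2$.

By Hoeffding's inequality for sampling without replacement [11], each deviation has probability at most $2e^{-2D^2/\tau}=2N^{-4}$. A block is thus atypical with conditional probability at most $2^{-m}+2N^{-3}$. So the first $L$ blocks are all typical with probability at least $1/2$, and we work on this event.

*Invariants.* Descent gives $F\le0$, and hence $|r_g|\le1$, at all times. Put $A=4w+4D+2$. Suppose that, for an integer $0\le\Phi\le L/2$,
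$$y_g\le\omega^\Phi,\qquad z_g-\bar z\le A\qquad\text{for all }g.\tag{6.2}$$
This holds initially with $\Phi=0$. It implies $|z_g-z_h|\le mA$ and
$$\sum_{j>\Phi}x_{gj}\le2/\omega\le1/2.\tag{6.3}$$
Denote the next iterate by primes. Inequality (6.3) also holds for $x'$ in every group whose $y_g$ is not sampled. With $a_g=z_g'-\bar z'$, block optimality gives
$$x'_{gj}=\operatorname{proj}_{[0,1]}\big(c_j-a_g+2\Gamma r_g'\omega^j\big)\qquad\text{for sampled }j.\tag{6.4}$$
Moreover, $r'_g=0$ if $y_g$ is sampled.

We first show that $a_g\le A$. We may assume that $a_g>4w$, so that $a_g\ge2c_j$ for all $j$. If a sampled $x'_{gj}$ is positive, then $2\Gamma r_g'\omega^j>a_g/2$. In that case $y_g$ is not sampled, and (6.4) sets every sampled variable of larger index to one.

The largest sampled index exceeds $L/2$, so by (6.3) its variable cannot equal one. Hence at most one sampled variable in the group is positive, and $z'_g\le z_g/2+D+1$. Every group has $z_h'\ge z_h/2-D$. Therefore $a_g\le A/2+2D+1\le A$.

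Next we bound the growth of $\Phi$. Choose $h$ with $y_h$ not sampled. Typicality and (6.3) give
$$z_h'\le z_h/2+\Phi/2+2D+1.$$
Suppose that $y_g$ is sampled. Let $j$ be the largest sampled index with $x'_{gj}>0$, or $j=0$ if there is none. Since $c_{j-w}=c_j+1$, equation (6.4) sets all sampled variables of index at most $j-w$ to one. Thus
$$z_g'\ge z_g/2+(j-w)/2-2D.$$
Both $|z_g-z_h|$ and $|z_g'-z_h'|$ are at most $mA$. Consequently
$$j\le\Phi+w+8D+2+3mA\le\Phi+4mA.$$
As $r'_g=0$, we have $y_g'\le2\omega^\Phi+2\omega^j\le\omega^{\max\{\Phi,j\}+1}$. So (6.2) holds at the next iterate with $\Phi$ increased by $\lceil4mA\rceil+1=O(\sqrt L\ln^2L)$. It follows that $\Phi\le L/2$ for $\Omega(\sqrt L/\ln^2L)$ iterations, which is $\Omega(\sqrt N/\ln^3N)$.

*The gap.* The minimizer has $x=\mathbf 1$ and $r=0$, and its partial derivatives in $x_{gj}$ are $1-c_j\le0$. While $\Phi\le L/2$, convexity and (6.3) give, for large $L$,
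$$F-F^*\ge\sum_{g,j}(c_j-1)(1-x_{gj})\ge m\Big(\sum_{j>L/2}\frac{L-j}w-\frac w2\Big)\ge\frac{mLw}{10}.$$
The initial gap is at most $\Gamma\le2mLw$. ∎

## 7. Conclusion

The smooth rates of the principal submatrices control RCD for every separable convex regularizer, with no reference to a condition number. In the range of Theorem 6.1, the worst contraction among Hessians of face rate at least $s$ is $N^{-\Theta(\ln^2(1/s)/\ln(N/\tau))}$. A barrier reduces the iteration count to $\tilde O(\sqrt N/s)$, and exact RCD can lose a factor of the same order even when $s$ is constant.

Our sharp bound concerns the contraction in one iteration. It remains open whether the total iteration count of exact RCD can be superpolynomial in $N/\sigma(H)$, and whether another method using the same blocks can avoid the factor $\sqrt N$.
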